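# Optimal Recovery with Many Categories Is a Tree-Packing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal Hamming error for recovering $k$-valued node labels from noisy node observations and noisy equality measurements on an arbitrary graph, when $k$ is large. Join the correctly observed nodes to a root, keep the edges inside label classes, and weight every edge by the information it carries. We show that a node is recoverable if it lies, together with the root, in a subgraph whose fractional spanning tree packing number is above one. This holds for every ground truth. For a uniformly random ground truth, nodes that stay below one are not recoverable. Both statements allow $o(n)$ exceptions and hold for all graphs and all edge noise levels. As a consequence, at fixed edge noise $p$ and node noise $q$, all regular graphs share an all-or-nothing threshold at degree $2k\log k/\big((2-q)(1-2p)\log\frac{1-p}{p}\big)$. When $p=k^{-\gamma}$, the optimal error can jump at every rational $\gamma\in(0,1)$.

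## 1 INTRODUCTION

Many inference tasks combine an unreliable label for each item with unreliable tests of whether two items have the same label. Data cleaning is one example. There the labels range over the domain of an attribute, so the number of categories can be very large.

Globerson et al. (2015) introduced a model of this task for binary labels and found the order of the optimal Hamming error on grids. Foster et al. (2018) treated trees and graphs with suitable tree decompositions. Heidari, Ilyas and Rekatsinas (2019) extended the model to $k$ categories. They argued that negative edges lose their value as $k$ grows, and that the edge noise must therefore be compared with $k$. They also noted that the error of the optimal estimator, exact marginal inference, is not understood.

Other work on general graphs concerns exact recovery (Chen et al., 2016; Lee et al., 2021). Precise results on partial recovery with many labels concern random graphs (Banks et al., 2016; Saade et al., 2016; Coja-Oghlan et al., 2018). To our knowledge, the optimal categorical error has not been determined to first order on general graphs.

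**Problem and Challenges** We ask *which nodes can be corrected when the number of categories is large*. There are two obstacles. First, the answer is not local: a group of nodes can be recoverable together although no member has enough correctly observed neighbors. Second, the graph is arbitrary, so the second moment and interpolation methods used for random graphs are not available.

**Contributions** We answer the question with a condition on spanning tree packings.

First, we define a *core* of recoverable nodes. For every ground truth, almost all of the core can be recovered. For a uniform ground truth, almost nothing outside it can. We also determine the posterior entropy up to $o(n\log k)$ (Theorem 3).

Second, for $p=k^{-o(1)}$ we express the optimal error on every graph through one deterministic densest-subgraph problem (Theorem 4). On regular graphs this gives a sharp threshold that does not depend on expansion or connectivity (Theorem 1).

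Finally, for $p=k^{-\gamma}$ we show that the error on hypercubes and similar graphs jumps at every rational $\gamma\in(0,1)$ (Theorem 2).

The closest ideas come from two other subjects. The partition problem that we use describes the ferromagnetic Potts model with many states (Anglès d'Auriac et al., 2002), where it is applied to the given couplings. Our posterior has couplings of both signs, and the problem is applied to a hidden subgraph. In the matching of correlated Erdős–Rényi graphs, Ding and Du (2023) and Du (2025) showed that dense subgraphs and balanced loads determine what can be recovered. Du also conjectured jumps at rational exponents for that problem. Our comparisons of optimizers at two nearby thresholds are similar in spirit to the stability argument there.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple graph on $n$ nodes, and let $Y\in[k]^V$ be the ground truth.

**Uniform Noise Model** We use the model of Heidari et al. (2019). The true measurement of an edge $uv$ is $+1$ if $Y_u=Y_v$ and $-1$ otherwise. The observation $X_{uv}$ is this sign, flipped with probability $p\in(0,1/2)$. The observation $Z_v$ equals $Y_v$ with probability $1-q$ and is otherwise uniform on the remaining labels. All noise is independent. A node is *good* if $Z_v=Y_v$ and *bad* otherwise. We write $A$ for the set of good nodes and $B=V\setminus A$. Note that $A$ is independent of $Y$.

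**Hamming Error** A labeling algorithm knows $G,k,p,q$ and maps $(X,Z)$ to a labeling $\hat Y$. We write $\mathrm{Err}$ for the least possible expected number of wrong labels when $Y$ is uniform on $[k]^V$. Marginal inference attains it, and returning $Z$ shows that $\mathrm{Err}\le qn$.

**Notation** Logarithms are natural, and $\mathrm{Ent}$ denotes Shannon entropy. Put
$$L=\log\frac{1-p}{p},\qquad D=(1-2p)L,\qquad t=\frac{\log k}{D},\qquad \rho=\sqrt{\frac{\log\log k}{\log k}}.$$
Here $D$ is the relative entropy between the two possible laws of an edge observation. Thus $t$ edges inside a label class carry as much evidence as one label.

We fix $q\in(0,1)$, and constants in $O(\cdot)$ depend only on $q$. Asymptotic statements refer to arbitrary sequences of instances with $k\to\infty$. We assume no relation between $n$ and $k$. The condition $p=k^{-o(1)}$ is equivalent to $t\to\infty$, and it includes every fixed $p$.

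## 3 APPROACH OVERVIEW

Let $H$ be the subgraph of $G$ formed by the edges whose endpoints have the same true label.

**Definition 1.** The *evidence graph* $H^+$ has node set $V\cup\{o\}$, where $o$ is a new root. It contains every edge of $H$ with weight $1/t$, and an edge $ov$ of weight $1$ for every good node $v$.

For a partition $\mathcal P$ of a set of nodes, let $w(\mathcal P)$ be the total weight of the edges that join different parts. Put
$$\phi_\tau(\mathcal P)=\tau(|\mathcal P|-1)-w(\mathcal P),\qquad \Phi=\max_{\mathcal P}\phi_1(\mathcal P),$$
where the maximum is over partitions of $V\cup\{o\}$.

The intuition is as follows. Keep the true labels on the part containing $o$, and give every other part a new label. There are about $k^{|\mathcal P|-1}$ ways to do this, and the discarded evidence costs a factor of about $k^{-w(\mathcal P)}$ in likelihood. The posterior should therefore favor partitions that maximize $\phi_1$.

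**Definition 2.** For $\tau>0$, a set is *$\tau$-strong* if each of its partitions satisfies $w(\mathcal P)\ge\tau(|\mathcal P|-1)$. A maximal $\tau$-strong set is a *$\tau$-block*. We use these terms for both $H$ and $H^+$. The *core* $R_\tau$ is the $\tau$-block of $H^+$ that contains $o$, with $o$ removed.

Cores shrink as $\tau$ grows. The following facts are standard (see Cunningham, 1985), and we include a short proof.

**Lemma 1.**

(a) The $\tau$-blocks partition the nodes.

(b) The edges between any $N\ge1$ distinct $\tau$-blocks have total weight at most $\tau(N-1)$.

(c) The partition into $\tau$-blocks maximizes $\phi_\tau$.

(d) Every non-root $\tau$-block of $H^+$ is a $\tau$-block of $H$. If $\tau\le1$, then $A\subseteq R_\tau$.

(e) A $\tau$-strong set of $H$ with more than one node is connected and has at least $2\tau t$ nodes.

A set is $\tau$-strong exactly when it fractionally packs spanning trees of total weight $\tau$. We use this theorem of Nash-Williams (1961) and Tutte (1961) in the following form.

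> *If $r>0$ and every partition $\mathcal P$ of the nodes of a graph cuts at least $r(|\mathcal P|-1)$ edges, then some random spanning tree contains each edge with probability at most $1/r$.*

To turn the intuition into a proof, we compare $Y$ with a sample $Y'$ from the posterior. The observations are typical for both labelings, and this forces their difference to define a partition with a large value of $\phi_1$. We state the results for regular graphs in Section 4 and for general graphs in Section 5. All proofs are in Sections 7 and 8.

## 4 RECOVERY IN REGULAR GRAPHS

### 4.1 An All-or-Nothing Threshold

**Theorem 1.** Let $p=k^{-o(1)}$, fix $\varepsilon\in(0,1)$, and put
$$d^*=\frac{2k\log k}{(2-q)(1-2p)\log\frac{1-p}{p}}.$$
Every $d$-regular graph satisfies
$$\mathrm{Err}=\begin{cases}(q-o(1))\,n&\text{if } d\le(1-\varepsilon)d^*,\\ o(n)&\text{if } d\ge(1+\varepsilon)d^*.\end{cases}$$
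Moreover, every graph of average degree at most $(1-\varepsilon)d^*$ has $\mathrm{Err}\ge(q\varepsilon/2-o(1))n$.

**Discussion** Below $d^*$ it is asymptotically optimal to ignore the edges, and above $d^*$ they remove almost all errors. Disjoint cliques, lattices and expanders have the same threshold, and no other graph achieves vanishing error with asymptotically fewer edges.

The constant has a simple meaning. A bad node has about $d/k$ neighbors in its own class. It receives all the evidence of an edge to a good neighbor and half the evidence of an edge to a bad one. The threshold is the point where $(1-q+q/2)\,d/k=t$.

### 4.2 Polynomially Small Edge Noise

**Theorem 2.** Let $G$ be $d$-regular with $d/k\to\beta\in(0,\infty)$, and suppose that the largest number of common neighbors of two nodes is $o(k)$. Write $\mathrm{Err}(\gamma)$ for the optimal error at $p=k^{-\gamma}$. For every rational $\gamma_0\in(0,1)$ there is $\kappa=\kappa(\gamma_0,\beta,q)>0$ such that
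$$\mathrm{Err}(\gamma_-)-\mathrm{Err}(\gamma_+)\ge(\kappa-o(1))\,n$$
for all fixed $0<\gamma_-<\gamma_0<\gamma_+<1$.

The constant $\kappa$ does not depend on how close $\gamma_-$ and $\gamma_+$ are. Hence every subsequential limit of $\mathrm{Err}(\gamma)/n$ is discontinuous at all rationals in $(0,1)$. The theorem applies, for example, to the hypercube of dimension $k$.

## 5 RECOVERY IN GENERAL GRAPHS

### 5.1 The Estimator

The estimator changes an observed label only when the posterior is nearly certain.

> **Algorithm 1: Thresholded Marginal Inference**
>
> **Input:** observations $X,Z$; a prior $\pi$ on $[k]^V$; a level $\delta\in(0,1/2)$.
>
> 1. For each node $v$, compute the posterior marginal $\pi_v(j)=\mathbb P(Y_v=j\mid X,Z)$.
> 2. If some $j$ has $\pi_v(j)>1-\delta$, call $v$ *confident* and set $\hat Y_v=j$. Otherwise set $\hat Y_v=Z_v$.
>
> **Return:** $\hat Y$.

We analyze it under every prior, and then remove the prior with the minimax theorem.

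### 5.2 The Recoverable Nodes

**Theorem 3 (Main Theorem).** For every $\varepsilon\in(0,1)$ there is $k_0=k_0(\varepsilon,q)$ such that the following hold for all $k\ge k_0$, all graphs $G$ and all $p\in(0,1/2)$.

(i) There is a randomized labeling algorithm such that, for every ground truth $Y\in[k]^V$,
$$\mathbb E\,\big|\{v\in A\cup R_{1+\varepsilon}:\hat Y_v\ne Y_v\}\big|\le\varepsilon n.$$

(ii) If $Y$ is uniform, then every labeling algorithm satisfies
$$\mathbb E\,\big|\{v\notin R_{1-\varepsilon}:\hat Y_v=Y_v\}\big|\le\varepsilon n.$$

(iii) If $Y$ is uniform, then $\mathrm{Ent}(Y\mid X,Z)=(\mathbb E\Phi+O(\rho n))\log k$.

In particular,
$$\mathbb E|B\setminus R_{1-\varepsilon}|-\varepsilon n\ \le\ \mathrm{Err}\ \le\ \mathbb E|B\setminus R_{1+\varepsilon}|+\varepsilon n.\tag{1}$$

Edges between different classes do not appear in $H^+$. This gives a precise form to the intuition of Heidari et al. about negative edges.

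The theorem also shows that their stated bound $\tilde O(\log(k)\,pn)$ for trees cannot hold for every ground truth. On a tree with uniform labels, $\mathbb E|H|<n/k$, and every bad node in a core meets an edge of $H$. So $\mathrm{Err}\ge(q-o(1))n$, however small $p$ is. The same holds on grids. Their analysis treats labelings with the same edge measurements as permutations of one another, but a tree with $j$ negative edges has $k(k-1)^j$ such labelings. Mazumdar and Saha (2017) use a related obstruction for non-adaptive clustering. We do not use the bounds of Heidari et al.

**Proof Sketch** Let $Y$ have any prior. Let $Y'$ be drawn from the posterior, independently of $Y$ given $(X,Z)$, and put $U=\{v:Y_v\ne Y'_v\}$. Both directions rest on one inequality.

**Lemma 2.** Let $k$ be large and let $S\subseteq V$ be a function of $(Y,Z)$. There is a random partition $\mathcal Q$ of $S\cup\{o\}$, with root part $\{o\}\cup(S\setminus U)$, such that
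$$\mathbb E\,\phi_1(\mathcal Q)\ge-O(\rho n).$$
If $S=V$, then moreover
$$\mathbb E\,\phi_1(\mathcal Q)\ge \frac{\mathrm{Ent}(Y\mid X,Z)}{\log k}-O(\rho n).$$

When $S$ is a core with $\tau>1$, this forces $U$ to have a light boundary in $S\cup\{o\}$. The next lemma shows that such a set is small.

**Lemma 3.** Let $1\le\sigma<\tau\le2$. Let $b$ be the weight of the edges of $H^+$ between $U\cap R_\sigma$ and $\{o\}\cup(R_\sigma\setminus U)$. If $\delta>0$ and $\mathbb Eb\le\delta n$, then
$$\mathbb E|U\cap R_\tau|=O\Big(n\sqrt{\delta/(\tau-\sigma)}\Big).$$

This gives (i). For (ii) and (iii) we need a matching lower bound on the entropy.

**Lemma 4.** If $Y$ is uniform, then $\mathrm{Ent}(Y\mid X,Z)\ge\mathbb E\Phi\cdot\log k-O(n)$.

By Lemmas 2 and 4, the partition $\mathcal Q$ nearly maximizes $\phi_1$. Its root part, where $Y$ and $Y'$ agree, must then lie almost entirely in $R_{1-\varepsilon}$.

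### 5.3 An Explicit Formula

The two sides of (1) can differ because of ties. For example, suppose that $t<1$ and a component of $H$ consists of one good and one bad node. This component lies in $R_1$ but in no $R_{1+\varepsilon}$. Ties of this kind are negligible when small strong sets are rare.

Call a sequence of instances with uniform $Y$ *locally sparse* if, for each fixed $m$, the expected number of nodes that lie in a $1$-strong set of $H$ of size between $2$ and $m$ is $o(n)$. For $T\subseteq B$, let $h(T)$ be the number of edges of $H$ with at least one endpoint in $T$. Let $T_x$ be a maximizer in
$$\Psi(x)=\max_{T\subseteq B}\ \big(x|T|-h(T)/t\big).$$

**Lemma 5.** For a locally sparse sequence and fixed $\varepsilon\in(0,1)$,
$$\mathbb E|T_{1-\varepsilon}|-o(n)\le\mathrm{Err}\le\mathbb E|T_{1+\varepsilon}|+o(n).$$

When $t\to\infty$, the randomness averages out. For $S\subseteq V$, let $\mathrm{vol}(S)$ be the sum of its degrees in $G$, and let $e(S)$ be the number of edges of $G$ inside it. Let $S_x$ be a maximizer in
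$$g(x)=\max_{S\subseteq V}\Big(x|S|-\frac{D}{k\log k}\big(\mathrm{vol}(S)-q\,e(S)\big)\Big).$$

**Theorem 4.** Let $p=k^{-o(1)}$ and fix $\varepsilon\in(0,1)$. On every graph,
$$q|S_{1-\varepsilon}|-o(n)\le\mathrm{Err}\le q|S_{1+\varepsilon}|+o(n).$$

The objective is supermodular, so $S_x$ can be found in polynomial time before any data are collected.

## 6 CONCLUSION

With many categories, the recoverable nodes on any graph are described by a spanning tree packing condition. This yields a universal threshold for regular graphs and an explicit formula for the optimal error.

The results have three limitations. The proof needs $\rho\le c\varepsilon^6$ for a constant $c=c(q)$, so the convergence in $k$ that it guarantees is slow. We do not determine what happens to bad nodes at exact ties. Finally, Algorithm 1 uses exact marginals and is not efficient in general. It would be interesting to know on which graphs the threshold $d^*$ can be reached in polynomial time.

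## 7 ANALYSIS FOR GENERAL GRAPHS

### 7.1 Proof of Lemma 1

Let $\mathcal P$ partition a set that contains a $\tau$-strong set $K$, and suppose that $j$ parts meet $K$. Merging these parts lowers $w$ by at least $\tau(j-1)$, so it does not decrease $\phi_\tau$.

(a) Singletons are strong. If two strong sets intersect, two such merges turn any partition of their union into the trivial partition, which has $\phi_\tau=0$. So the union is strong.

(b) Suppose that some family of $N\ge2$ blocks has weight at least $\tau(N-1)$ between its members, and take $N$ minimal. Any partition of their union can be merged into a partition that splits no block. If the latter has $j\ge2$ parts, made of $N_1,\dots,N_j$ blocks, then by minimality its weight is at least
$$\tau(N-1)-\tau\sum_i(N_i-1)=\tau(j-1).$$
So the union is strong, which contradicts the maximality of blocks.

(c) Merge a given partition until it splits no block, and then refine it into blocks. By (b), the refinement does not decrease $\phi_\tau$ either.

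(d) A subset of $V$ is strong in $H$ if and only if it is strong in $H^+$. For a good node $v$, the set $\{o,v\}$ is $1$-strong.

(e) A disconnected set has a nontrivial partition of weight zero. The partition of $K$ into singletons gives $\binom{|K|}{2}\ge\tau t(|K|-1)$. ∎

### 7.2 Two Tools

The first is a form of the Gibbs variational inequality.

**Lemma 6.** Let $W$ and $J$ be finitely valued random variables, jointly distributed with $(X,Z)$. Let $\mu(j\mid W)\ge0$ satisfy $\sum_j\mu(j\mid W)\le1$. Let $f_j$ be functions of $(W,X,Z)$ with $\mathbb E[e^{f_j}\mid W]\le1$ whenever $\mu(j\mid W)>0$. Then
$$\mathrm{Ent}(J\mid W,X,Z)+\mathbb Ef_J\le\mathbb E\log\frac1{\mu(J\mid W)}.$$

*Proof.* By Jensen's inequality,
$$\mathbb E\log\frac{\mu(J\mid W)\,e^{f_J}}{\mathbb P(J\mid W,X,Z)}\le\log\mathbb E\sum_j\mu(j\mid W)e^{f_j}\le0.\qquad∎$$

We usually drop the entropy term, which is nonnegative. For an edge $e$, write $\ell_e=LX_e$.

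**Lemma 7.** Condition on $Y$. If $e\notin H$, then $\mathbb E\exp(\ell_e)=1$. If $e\in H$ and $\theta\ge-1/4$, then
$$\log\mathbb E\exp(\theta\ell_e)\le\theta D+2\theta^2D.$$

*Proof.* The first claim is $pe^L+(1-p)e^{-L}=1$. For $e\in H$, the left side is
$$\psi(\theta)=\log\cosh\big((\theta+\tfrac12)L\big)-\log\cosh(L/2).$$
We have $\psi(0)=0$ and $\psi'(0)=L\tanh(L/2)=D$. Since $L\le4\sinh(L/4)\cosh(L/4)$, for $\theta\ge-1/4$ we get
$$\psi''(\theta)\le \frac{L^2}{\cosh^2(L/4)}\le4L\tanh(L/4)\le4D.\qquad∎$$

### 7.3 Proof of Lemma 2

Take $k$ large enough that $\rho\le1/4$ and $\log\log k\ge1$. Let $H'$ be the set of edges whose endpoints agree in $Y'$, and put $F=H\cap H'$. No edge of $F$ leaves $U$, and both labelings are constant on the components of $F$. The triples $(Y,X,Z)$ and $(Y',X,Z)$ have the same law.

**Step 1: the graphs $H$ and $H'$ are close.** Apply Lemma 6 with $W=Y'$, $J=Y$, $\mu=k^{-n}$ and
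$$f_y=\frac12\log\frac{\mathbb P(X\mid y)}{\mathbb P(X\mid Y')}+|H(y)\triangle H'|\log\cosh(L/2).$$
Here $H(y)$ is the set of edges whose endpoints agree in $y$, and $\mathbb P(X\mid y)$ is the likelihood of $y$. The hypothesis holds because $2\sqrt{p(1-p)}=1/\cosh(L/2)$.

The first term of $f_Y$ has mean zero, since $(Y,X)$ and $(Y',X)$ have the same law. Concavity of $\tanh$ gives $\log\cosh(L/2)\ge (L/4)\tanh(L/2)=D/4$. Hence
$$D\,\mathbb E|H\triangle H'|\le4n\log k.\tag{2}$$

**Step 2: the partition.** Put $s=\min\{1,D\}$. Let $G'$ contain each edge of $G$ with probability $s$, independently of everything else. Let $\mathcal C$ be the set of components of $F\cap G'$ on the node set $S\cap U$. Let $\mathcal Q$ consist of the members of $\mathcal C$ and the root part $\{o\}\cup(S\setminus U)$.

An edge of $H$ inside a part also belongs to $H'$. So the edges of $H$ cut by $\mathcal Q$ form two disjoint sets:

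- $E_1$, the edges of $H\setminus H'$ inside $S$;
- $E_2$, the edges of $F$ between different members of $\mathcal C$.

Therefore
$$\phi_1(\mathcal Q)=|\mathcal C|-\frac{|E_1|+|E_2|}{t}-|A\cap S\cap U|.\tag{3}$$

We bound $E_2$ by the sampling argument of Karger et al. (1995). Scan the edges of $F$ inside $S\cap U$. Reveal whether an edge is in $G'$ only if it joins two components of the edges of $G'$ found so far. At most $n$ reveals succeed, so the expected number of failed reveals is at most $n(1-s)/s$. Every edge of $E_2$ is a failed reveal. Thus
$$D\,\mathbb E|E_2|\le n.\tag{4}$$

**Step 3: the partition has a short description given either labeling.** Given $(Y,G')$, define a distribution $\nu$ on partitions as follows. Declare each node, uniformly at random, to be outside $S$, in the root part, or in $S\cap U$. On the third set, keep each edge of $H\cap G'$ with probability $\eta=1/\log k$, and take the components.

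This produces $\mathcal Q$ if the declarations are correct, a spanning tree of each member of $\mathcal C$ is kept, and all edges between members are dropped. The edges to be dropped lie in $(H\setminus H')\cap G'$. So
$$\nu(\mathcal Q)\ge3^{-n}\eta^n(1-\eta)^{|(H\triangle H')\cap G'|}.$$
By (2), the last exponent has mean at most $4n\log k$. Since $-\log(1-\eta)\le2\eta$,
$$\mathbb E\log\frac1{\nu(\mathcal Q)}=O(n\log\log k)=O(\rho^2n\log k).\tag{5}$$
Using $H'$ in place of $H$ gives a distribution $\nu'$ that is determined by $(Y',G')$ and satisfies the same bound.

**Step 4: the cut edges carry their typical evidence.** Apply Lemma 6 with $W=(Y,G')$, $J=\mathcal Q$, $\mu=\nu$ and
$$f_J=\sum_{e\in E_1\cup E_2}\big(\rho(D-\ell_e)-2\rho^2D\big).$$
The index set is a subset of $H$ determined by $(W,J)$, so Lemma 7 with $\theta=-\rho$ gives the hypothesis. Dividing by $\rho$ and using (2), (4) and (5), we get
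$$\mathbb E\sum_{e\in E_1\cup E_2}\ell_e\ge D\,\mathbb E(|E_1|+|E_2|)-O(\rho n\log k).$$

Next apply Lemma 6 with the same $W$, with $J=(S,Y')$ and $\mu=(2k)^{-n}$, and with
$$f_J=\sum_{e\in E_2}\big(\theta(\ell_e-D)-2\theta^2D\big),\qquad\theta=\sqrt{\log k}.$$
Again the index set is a subset of $H$ determined by $(W,J)$. By (4),
$$\mathbb E\sum_{e\in E_2}\ell_e\le(1+2\theta)n+\frac{n\log(2k)}\theta=O(\rho n\log k).$$
Subtracting the two estimates gives
$$\mathbb E\sum_{e\in E_1}\ell_e\ge D\,\mathbb E(|E_1|+|E_2|)-O(\rho n\log k).\tag{6}$$

**Step 5: under $Y'$, this evidence is a coincidence.** Let $W=(Y',G')$ and $J=(\mathcal Q,Y_{S\cap U})$. Call a value of $J$ admissible if its labels are constant on each non-root part and differ from $Y'$ at every node of these parts. Give admissible values the mass $\nu'(\mathcal Q)k^{-|\mathcal C|}$, and give all other values mass zero. The pair $(W,J)$ determines $Y_S$, and hence $E_1$. Put
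$$f_J=\sum_{e\in E_1}\ell_e+\big|\{v\in S\cap U:Z_v=Y_v\}\big|\log k-n\log2.$$

Given $W$, the observations follow the noise model with ground truth $Y'$. For a fixed admissible value of $J$, each edge of $E_1$ is outside $H'$, so it contributes a factor $1$ to the exponential moment. Each node of $S\cap U$ contributes a factor $1+(k-1)\frac{q}{k-1}\le2$. So Lemma 6 applies. With (5) for $\nu'$, it gives
$$\mathrm{Ent}(J\mid W,X,Z)+\mathbb E\sum_{e\in E_1}\ell_e+\mathbb E|A\cap S\cap U|\log k\le\mathbb E|\mathcal C|\log k+O(\rho^2n\log k).$$
By (3), (6) and $D=(\log k)/t$,
$$\mathrm{Ent}(J\mid W,X,Z)\le\big(\mathbb E\phi_1(\mathcal Q)+O(\rho n)\big)\log k.$$
The left side is nonnegative, which proves the first claim. If $S=V$, then $(W,J)$ determines $Y$. The left side is then at least $\mathrm{Ent}(Y\mid Y',G',X,Z)=\mathrm{Ent}(Y\mid X,Z)$. ∎

### 7.4 Proof of Lemma 3

Put $x=\sqrt{\delta/(\tau-\sigma)}$. We may assume $x\le1$, and we have $\delta\le x^2$.

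Let $K_1,\dots,K_N$ be the $\sigma$-blocks of $H$ that meet $U\cap R_\tau$. Each is $\sigma$-strong in $H^+$ and meets $R_\sigma$, so it is contained in $R_\sigma$. Partition $R_\tau\cup\{o\}$ into the sets $K_i\cap U\cap R_\tau$ and one remaining part. This partition has weight at least $\tau N$. By Lemma 1(b), it has weight at most $\sigma N+b$. Hence
$$\mathbb EN\le \frac{\mathbb Eb}{\tau-\sigma}\le x^2n.$$
Put $U^*=U\cap\bigcup_iK_i$. Then $U\cap R_\tau\subseteq U^*\subseteq U\cap R_\sigma$, and $|U^*\cap A|\le b$.

We now describe $U^*$ cheaply. Given $Y$, fix a base node in every $\sigma$-block of $H$. Draw a spanning tree of each block that contains each edge with probability at most $1/t$, independently of everything else. Such a tree exists by the Nash-Williams–Tutte theorem.

There are $n$ base nodes and tree edges in total. For a set $T\subseteq V$, mark the base nodes in $T$ and the tree edges that leave $T$. Let $M(T)$ be the number of marks. Sets correspond bijectively to markings, so $\mu(T)=x^{M(T)}(1+x)^{-n}$ is a probability distribution. Moreover,
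$$\log\frac1{\mu(T)}\le \frac{M(T)}x+xn.$$
The set $U^*$ contains at most $N$ base nodes, and at most $tb$ edges of $H$ inside blocks leave it. So $\mathbb EM(U^*)\le\mathbb EN+\mathbb Eb\le2x^2n$.

Let $W$ consist of $Y$ and the trees. It is independent of $A$. Put $f_T=\frac{1-q}2|T|-|T\cap A|$. Since $q+(1-q)/e\le e^{-(1-q)/2}$, we have $\mathbb E[e^{f_T}\mid W]\le1$. Lemma 6 with $J=U^*$ gives
$$\frac{1-q}2\,\mathbb E|U^*|\le\mathbb Eb+\frac{\mathbb EM(U^*)}x+xn\le4xn.\qquad∎$$

### 7.5 Proof of Lemma 4

Let $\mathcal P$ be the partition of $H^+$ into $1$-blocks. Write $R=R_1$, let $c$ be the number of non-root blocks, and let $E^*$ be the set of edges of $H$ between blocks. By Lemma 1(c) and (d), $A\subseteq R$ and $\Phi=c-|E^*|/t$.

Put $\Gamma=(A,\mathcal P,Y_R)$. Revealing $\Gamma$ can only lower the entropy, so
$$\mathrm{Ent}(Y\mid X,Z)\ge n\log k-\mathrm{Ent}(\Gamma)-I(Y;X,Z\mid\Gamma),\tag{7}$$
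where $I$ denotes mutual information.

**The information term.** The pairs $(Y,\Gamma)$ and $(Y,A)$ determine each other. So for any law $Q_\Gamma$ determined by $\Gamma$,
$$I(Y;X,Z\mid\Gamma)\le\mathbb E\,\mathrm{KL}\big(\mathbb P_{X,Z\mid Y,A}\,\|\,Q_\Gamma\big).$$
Take the following product law.

- Edges of $G$ inside a block have their true law. This law is determined by $\Gamma$, since non-root blocks are monochromatic.
- Edges of $G$ between blocks have the law of an edge with unequal labels.
- Nodes in $R$ have their true law given $(Y,A)$.
- The other nodes are uniform on $[k]$.

The divergence equals $D|E^*|+|V\setminus R|\log\frac k{k-1}$. Hence
$$I(Y;X,Z\mid\Gamma)\le D\,\mathbb E|E^*|+n.\tag{8}$$

**The entropy of $\Gamma$.** In every non-root block, choose a representative and a spanning tree directed toward it. Call the other nodes of these blocks *followers*. We can describe $\Gamma$ by giving:

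- the type of each node (good, bad in $R$, representative, or follower);
- the label of each node in $R$;
- the parent of each follower, among its neighbors in $G$.

There are $n-c$ labels and parents in total. With $x_v=\deg_G(v)/k$, this gives
$$\mathrm{Ent}(\Gamma)\le n\log4+(n-\mathbb Ec)\log k+\sum_{v:\,x_v>1}\mathbb P(v\text{ is a follower})\log x_v.$$

Suppose first that $t\le(1-q)x_v/2$. By Lemma 1(b), a node outside $R$ has at most $t$ good neighbors in $H$. The number of such neighbors is binomial with mean $(1-q)x_v$. By the Chernoff bound, $v$ is a follower with probability at most $e^{-(1-q)x_v/8}$.

Suppose next that $t>(1-q)x_v/2$. The block of a follower is a $1$-block of $H$ with at least $2t$ nodes, none of them good. Since $A$ is independent of $H$, this has probability at most $q^{2t}\le e^{-(1-q)^2x_v}$.

In both cases the summand is $O(1)$. So $\mathrm{Ent}(\Gamma)\le(n-\mathbb Ec)\log k+O(n)$. Substituting this and (8) into (7) proves the lemma. ∎

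### 7.6 Proof of Theorem 3

**(i)** Fix any prior and apply Lemma 2 with $S=R_{1+\varepsilon/2}$. Strength gives $w(\mathcal Q)\ge(1+\varepsilon/2)(|\mathcal Q|-1)$, so $\phi_1(\mathcal Q)\le-\varepsilon w(\mathcal Q)/3$. Therefore $\mathbb Ew(\mathcal Q)=O(\rho n/\varepsilon)$. In Lemma 3, take $\sigma=1+\varepsilon/2$ and $\tau=1+\varepsilon$. Then $b\le w(\mathcal Q)$, and so
$$\mathbb E|U\cap R_{1+\varepsilon}|=O(n\sqrt\rho/\varepsilon).$$

Run Algorithm 1 with $\delta=\varepsilon/2$. Confident nodes contribute at most $\delta n$ errors in expectation. A good node that is not confident is labeled correctly. If $v$ is not confident, then
$$\mathbb P(v\in U\mid Y,X,Z)=1-\pi_v(Y_v)\ge\delta.$$
The core is a function of $(Y,Z)$. Hence the expected number of nodes of $R_{1+\varepsilon}$ that are not confident is at most $\mathbb E|U\cap R_{1+\varepsilon}|/\delta$. The loss in (i), averaged over the prior, is thus at most
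$$\varepsilon n/2+O(n\sqrt\rho/\varepsilon^2).$$
This is at most $\varepsilon n$ when $k\ge k_0(\varepsilon,q)$, whatever the prior.

There are finitely many ground truths and finitely many deterministic algorithms. By von Neumann's minimax theorem, one randomized algorithm has loss at most $\varepsilon n$ for every ground truth.

**(iii)** Let $Y$ be uniform and take $S=V$. Lemmas 4 and 2 give
$$\mathbb E\Phi-O\Big(\frac n{\log k}\Big)\le\frac{\mathrm{Ent}(Y\mid X,Z)}{\log k}\le\mathbb E\phi_1(\mathcal Q)+O(\rho n).$$
Since $\phi_1(\mathcal Q)\le\Phi$, this proves (iii). It also shows that $\mathbb E[\Phi-\phi_1(\mathcal Q)]=O(\rho n)$.

**(ii)** Let $N$ be the number of non-root $(1-\varepsilon)$-blocks of $H^+$ that meet $V\setminus U$. Split the root part of $\mathcal Q$ along the $(1-\varepsilon)$-blocks. This adds $N$ parts and, by Lemma 1(b), at most $(1-\varepsilon)N$ weight. So $\varepsilon N\le\Phi-\phi_1(\mathcal Q)$, and $\mathbb EN=O(\rho n/\varepsilon)$.

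Each of these $N$ blocks is a $(1-\varepsilon)$-block of $H$ with no good node. Summing over all such blocks $K$ of $H$, and using the independence of $A$ and $H$,
$$\mathbb E\sum_K|K|^2\le n\max_{j\ge1}jq^j=O(n).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\big|\{v\notin R_{1-\varepsilon}:Y'_v=Y_v\}\big|=O\big(n\sqrt{\rho/\varepsilon}\big).$$

Now take any algorithm and put $\delta=\varepsilon/2$. The event that $\hat Y_v=Y_v$ and $\pi_v(\hat Y_v)<\delta$ has probability at most $\delta$. Also,
$$\mathbb P\big(v\notin R_{1-\varepsilon},\ \pi_v(Y_v)\ge\delta\big)\le\frac1\delta\,\mathbb P\big(v\notin R_{1-\varepsilon},\ Y'_v=Y_v\big).$$
Summing over $v$ bounds the quantity in (ii) by $\varepsilon n/2+O(n\sqrt\rho/\varepsilon^{3/2})$. This is at most $\varepsilon n$ for large $k$. ∎

### 7.7 Proof of Lemma 5

Comparing $T_x$ with $T_x\setminus T$ and with $T_x\cup T$ gives two facts.

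- If $T\subseteq T_x$, then at most $xt|T|$ edges of $H$ meet $T$ and avoid $T_x\setminus T$.
- If $T\subseteq B\setminus T_x$, then at least $xt|T|$ edges of $H$ meet $T$ and avoid $T_x$.

Fix $\delta\in(0,\varepsilon)$.

**Lower bound.** Let $T=T_{1-\varepsilon}\cap R_{1-\delta}$. Partition $R_{1-\delta}\cup\{o\}$ into the singletons of $T$ and one remaining part. The nodes of $T$ are bad, so no root edge is cut. Hence at least $(1-\delta)t|T|$ edges of $H$ inside $R_{1-\delta}$ meet $T$. By the first fact there are at most $(1-\varepsilon)t|T|$ of them. So $T$ is empty, and (1) gives $\mathrm{Err}\ge\mathbb E|T_{1-\varepsilon}|-\delta n$ for large $k$.

**Upper bound.** Consider the non-root $(1+\delta)$-blocks of $H^+$. By Lemma 1(b), each contains at most one good node. Let $V_0$ be the union of those with more than one node.

By local sparsity, the blocks in $V_0$ of size at most $m$ cover $o(n)$ nodes in expectation. The larger ones are blocks of $H$, which is independent of $A$. So they cover at most $n\sup_{j>m}(j+1)q^{j-1}$ nodes in expectation. As $m$ is arbitrary, $\mathbb E|V_0|=o(n)$.

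Let $T$ be the set of bad nodes outside $T_{1+\varepsilon}$ that form singleton blocks. Consider the family made of the root block, the singletons of $T$, the $N_1$ non-root blocks with a good node, and the $N_2$ remaining blocks in $V_0$. Every edge of $H$ that meets $T$ and avoids $T_{1+\varepsilon}$ joins two blocks of this family. So do $N_1$ root edges. The second fact and Lemma 1(b) give
$$(1+\varepsilon)|T|+N_1\le(1+\delta)(|T|+N_1+N_2).$$
Hence $(\varepsilon-\delta)|T|\le\delta n+2|V_0|$. Since $B\setminus R_{1+\delta}\subseteq T_{1+\varepsilon}\cup T\cup V_0$, inequality (1) yields
$$\mathrm{Err}\le\mathbb E|T_{1+\varepsilon}|+\frac{\delta n}{\varepsilon-\delta}+\delta n+o(n).$$
Letting $\delta\to0$ in both bounds finishes the proof. ∎

### 7.8 Proof of Theorem 4

Since $t\to\infty$, Lemma 1(e) shows that the instances are locally sparse. We claim that for $0<x\le2$,
$$q\,g(x)\le\mathbb E\Psi(x)\le q\,g(x)+O(n/\sqrt t).\tag{9}$$

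For the first inequality, take $T=S_x\cap B$. Then $\mathbb E|T|=q|S_x|$ and $\mathbb Eh(T)=\big(q\,\mathrm{vol}(S_x)-q^2e(S_x)\big)/k$.

For the second, we use a balanced allocation in the sense of Hajek (1990). For each edge $uv$ of $G$, choose shares $\alpha_{uv},\alpha_{vu}\ge0$ with sum $1$, and put
$$\lambda_v=\frac1{kt}\sum_{u:\,uv\in E}(1-q+q\alpha_{vu}).$$
Choose the shares to minimize $\sum_v\lambda_v^2$. If $uv\in E$ and $\lambda_v<\lambda_u$, then $\alpha_{vu}=1$, since otherwise increasing $\alpha_{vu}$ would lower the sum. So the set $S=\{v:\lambda_v<x\}$ receives the whole of every edge that meets it. This gives $kt\sum_{v\in S}\lambda_v=\mathrm{vol}(S)-q\,e(S)$, and hence
$$\sum_v(x-\lambda_v)_+\le g(x).$$

Now put
$$\xi_v=\frac1t\sum_{u:\,uv\in H}\big(\mathbf 1\{u\in A\}+\alpha_{vu}\mathbf 1\{u\in B\}\big).$$
Every $T\subseteq B$ satisfies $\sum_{v\in T}\xi_v\le h(T)/t$. Therefore $\Psi(x)\le\sum_{v\in B}(x-\xi_v)_+$.

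The variable $\xi_v$ is independent of the event $v\in B$. It is a sum of independent terms in $[0,1/t]$, with mean $\lambda_v$ and variance at most $\lambda_v/t$. If $\lambda_v\le4$, then
$$\mathbb E(x-\xi_v)_+\le(x-\lambda_v)_++2/\sqrt t.$$
If $\lambda_v>4$, Chebyshev's inequality gives
$$\mathbb E(x-\xi_v)_+\le2\,\mathbb P(\xi_v\le\lambda_v/2)\le2/t.$$
Summing over $v$ proves (9).

The functions $\Psi$ and $g$ are convex, with subgradients $|T_x|$ and $|S_x|$ at $x$. By (9),
$$\mathbb E|T_{1+\varepsilon/2}|\le\frac2\varepsilon\,\mathbb E\big[\Psi(1+\varepsilon)-\Psi(1+\varepsilon/2)\big]\le q|S_{1+\varepsilon}|+o(n),$$
$$\mathbb E|T_{1-\varepsilon/2}|\ge\frac2\varepsilon\,\mathbb E\big[\Psi(1-\varepsilon/2)-\Psi(1-\varepsilon)\big]\ge q|S_{1-\varepsilon}|-o(n).$$
Lemma 5 with $\varepsilon/2$ completes the proof. ∎

## 8 ANALYSIS FOR REGULAR GRAPHS

### 8.1 Proof of Theorem 1

In a $d$-regular graph, $\mathrm{vol}(S)=d|S|$ and $e(S)\le d|S|/2$. So the objective that defines $g(x)$ is at most $(x-d/d^*)|S|$, with equality for $S=V$.

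If $d\le(1-\varepsilon)d^*$, it follows that $S_{1-\varepsilon/2}=V$. If $d\ge(1+\varepsilon)d^*$, it follows that $S_{1+\varepsilon/2}=\emptyset$. Theorem 4 and the bound $\mathrm{Err}\le qn$ give the two cases.

Now let $G$ be any graph of average degree at most $(1-\varepsilon)d^*$. Taking $S=V$ shows that $g(1-\varepsilon/2)\ge\varepsilon n/2$. Also $g(1-\varepsilon/2)\le|S_{1-\varepsilon/2}|$. Theorem 4 gives the last claim. ∎

### 8.2 Proof of Theorem 2

**Local sparsity.** For $p=k^{-\gamma}$ with $\gamma\in(0,1)$, we have $t\to1/\gamma>1$. A $1$-strong set $K$ with $|K|\ge2$ is then connected and has more than $|K|-1$ edges. So each of its nodes is joined by a path in $K$ to a cycle in $K$.

For fixed $i\ge3$ and $j\ge0$, the graph $G$ contains at most $nd^{\,i+j-2}\cdot o(k)$ copies of an $i$-cycle with a pendant path of length $j$. Each lies in $H$ with probability $k^{-(i+j-1)}$. Their expected number in $H$ is $o(n)$, so Lemma 5 applies.

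**Reduction.** Put $r=1/\gamma_0$, and let $T(z)$ maximize $z|T|-h(T)$ over $T\subseteq B$. This problem does not involve $p$, and we may take $T_x=T(xt)$. Apply Lemma 5 with a small enough $\varepsilon$ at both noise levels. For large $k$ we obtain $z_1>r>z_2$ with
$$\mathrm{Err}(\gamma_-)-\mathrm{Err}(\gamma_+)\ge\mathbb E\big(|T(z_1)|-|T(z_2)|\big)-o(n).$$
The objective is additive over the components of $H[B]$. Within each component, the size of a maximizer is nondecreasing in $z$. It therefore suffices to find linearly many components that lie inside $T(z)$ for all $z>r$ and outside $T(z)$ for all $z<r$.

**Critical paths.** Let $m$ be the denominator of $r$. Put
$$a_1=\lfloor r\rfloor,\qquad a_i=\lfloor ri\rfloor-\lfloor r(i-1)\rfloor-1\quad(2\le i\le m).$$
These integers are nonnegative because $r>1$. Call a component of $H[B]$ *critical* if it is a path $v_1,\dots,v_m$ in which $v_i$ has exactly $a_i$ good neighbors in $H$.

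Give $v_i$ its $a_i$ edges to good nodes. For $i<m$, give $v_i$ the fraction $ri-\lfloor ri\rfloor$ of the edge $v_iv_{i+1}$, and give the rest of that edge to $v_{i+1}$. Every node then receives exactly $r$. Hence $h(T)\ge r|T|$ for every subset $T$ of the path, with equality for the whole path. So the unique maximizer on this component is the whole path when $z>r$, and the empty set when $z<r$.

**Counting.** By the bound on common neighbors, $G$ has $(1-o(1))nd^{m-1}$ ordered induced paths on $m$ nodes. Each is monochromatic and entirely bad with probability $q^mk^{-(m-1)}$.

Condition on this event. Every other node independently has the label of the path with probability $1/k$, and is good with probability $1-q$. Only $o(k)$ nodes are adjacent to two nodes of the path. So the numbers of good and of bad $H$-neighbors of $v_1,\dots,v_m$ outside the path converge to independent Poisson variables, with means $(1-q)\beta$ and $q\beta$.

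Each path is counted at most twice. The expected number of critical components is therefore at least $(\kappa-o(1))n$, where
$$\kappa=\frac12\,\beta^{m-1}q^m\prod_{i=1}^m\frac{e^{-\beta}\big((1-q)\beta\big)^{a_i}}{a_i!}>0.\qquad∎$$
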